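\documentclass[11pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[prop]{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}

\title{On the identifiability of nonstrict Archimedean competing risks models with one unknown margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}\quad
A theorem of \citet{SJV} states that, within an ordered family of nonstrict Archimedean copulas, the copula and one margin of a competing risks model are identifiable if the other margin is known and the time and cause of failure are independent. We give a short proof which only compares probabilities of events. For some generators the assertion about the margin is false, and we prove it in exactly those cases where it is true. Independence is never needed for the copula, and it is not needed for the margin if the generator is strictly convex.
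\end{abstract}

\section{Introduction}

In a competing risks model, a system can fail for several reasons, and only the first failure is seen. Think of a machine that stops as soon as one of two components breaks. If the components have lifetimes $X$ and $Y$, the available information is
\begin{equation}\label{eq:obs}
Z:=X\wedge Y\quad\text{and}\quad\Delta:=\mathbf{1}_{X\le Y}.
\end{equation}
This paper is about recovering the law of $(X,Y)$ from that of $(Z,\Delta)$ when the margin $F_Y$ is given, the margin $F_X$ is nonparametric, and the copula depends on an unknown parameter.

Some restriction on the dependence is unavoidable. By \citet{Tsi}, the law of $(Z,\Delta)$ does not determine that of $(X,Y)$, and by \citet{Cro}, knowing the margins does not remedy this. \citet{ZK} identify both margins when the copula is known and gives positive mass to every nonempty open subset of the unit square; see \citet{RW} for the Archimedean case. An unknown copula can be identified with the help of parametric assumptions on the margins \citep{CV,Wan} or of an excluded covariate \citep{Ted}.

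\citet[Theorem~3.1]{SJV} treat the setting considered here. They take a family of Archimedean copulas whose generators are bounded and, once normalised, strictly monotonic in the parameter. Assuming that the margins are continuous and strictly increasing on $(0,\infty)$, that $F_Y$ is known, and that $\Delta$ and $Z$ are independent, they assert that the copula and $F_X$ are identifiable. Their argument starts from an integral formula for the points where the curve $(F_X(t),F_Y(t))_{t>0}$ meets the level curves of the copula. It evaluates the integrals by independence, orders the zero curves by a lemma on inverse functions, and obtains $F_X$ from the theorem of \citet{ZK}. We know of no other proof. The closest later work is by \citet{JL}, who observe that for a bounded generator the margins agree near zero with the observable subdistribution functions. They use this to identify parametric margins, and then recover the generator from a functional equation. Their result does not cover a nonparametric margin.

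We keep the idea of \citet{SJV} of looking at the time when the margins cross the zero curve. The simplification is that both coordinates of the crossing point can be read directly from the data. This makes the integral formula, the independence assumption and the comparison of inverses unnecessary. The theorem of \citet{ZK} is replaced by a single inclusion of events.

The statement needs one correction. A copula with a bounded generator vanishes near the origin, so the theorem of \citet{ZK} does not apply to it, and the assertion about $F_X$ is in fact false for some generators with a linear piece. We prove the assertion about the copula in full, and the assertion about $F_X$ for every model in which it is true.

Section~\ref{sec:known} introduces the model and deals with known margins. Section~\ref{sec:unknown} contains the theorem and its proof, followed by a criterion in terms of the generator and by examples. We close with a discussion in Section~\ref{sec:discussion}.

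\section{Known margins}\label{sec:known}

The following assumptions hold throughout the paper. The event times $X$ and $Y$ are positive, and $F_X$ and $F_Y$ are continuous and strictly increasing on $(0,\infty)$. We are given a family $\Phi=\{\varphi_\theta\mid\theta\in\Theta\subset\mathbb{R}\}$ of bounded generators, that is, of continuous, strictly decreasing, convex functions from $[0,1]$ to $[0,\infty)$ that vanish at $1$. Rescaling a generator does not affect its copula, so we take $\varphi_\theta(0)=1$. We assume that
\begin{equation}\label{eq:order}
\theta\mapsto\varphi_\theta(u)\text{ is strictly monotonic for every }u\in(0,1).
\end{equation}
Let $\psi_\theta$ be the inverse of $\varphi_\theta$, extended by zero on $(1,\infty)$. The event times have the joint distribution
\[
\PP[X\le s,\,Y\le t]=C_\theta(F_X(s),F_Y(t)),\qquad
C_\theta(u,v):=\psi_\theta(\varphi_\theta(u)+\varphi_\theta(v)).
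\]
We write $H$ for the distribution function of $Z$, and $H_d(t):=\PP[Z\le t,\,\Delta=d]$ for $d=0,1$.

As $t$ runs through $(0,\infty)$, the sum $\varphi_\theta(F_X(t))+\varphi_\theta(F_Y(t))$ decreases continuously and strictly from $2$ to $0$. Hence there is a unique time $\xi>0$ with
\begin{equation}\label{eq:xi}
\varphi_\theta(F_X(\xi))+\varphi_\theta(F_Y(\xi))=1.
\end{equation}

\begin{prop}\label{prop:point}
The two numbers $F_X(\xi)$ and $F_Y(\xi)$ determine $\theta$.
\end{prop}

\begin{proof}
Let $\theta'\ne\theta$. By \eqref{eq:order}, the continuous function $\varphi_{\theta'}-\varphi_\theta$ has no zero in $(0,1)$, so it has constant sign there. Thus $\varphi_{\theta'}(F_X(\xi))+\varphi_{\theta'}(F_Y(\xi))\ne1$.
\end{proof}

If both margins are known, then so is $\xi$, because it is the last zero of $F_X+F_Y-H=C_\theta(F_X,F_Y)$. The copula is then identifiable. For the margins considered here, this is Corollary~2.6 of \citet{SJV}.

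\section{One unknown margin}\label{sec:unknown}

From now on only $F_Y$ is known, so a model is a pair $(\theta,F_X)$. A feature of a given model is \emph{identifiable} if it is shared by all models with the same law of $(Z,\Delta)$. Independence of $\Delta$ and $Z$ is a property of this law. When it holds, it therefore holds for all the competing models as well.

Let $S$ be the support of the observed failures of the first kind,
\[
S:=\{t>0\mid H_1(r)<H_1(s)\text{ whenever }0<r<t<s\}.
\]

\begin{theo}\label{theo:main}
Suppose that $F_Y$ is known.
\begin{enumerate}
\item[(i)] The copula is identifiable.
\item[(ii)] For $t>0$, the value $F_X(t)$ is identifiable if and only if $t\in S$.
\end{enumerate}
In particular, if $\Delta$ and $Z$ are independent, then $F_X$ is identifiable if and only if $H$ is strictly increasing on $(0,\infty)$.
\end{theo}

\begin{proof}
(i) By \eqref{eq:xi}, the probability $\PP[X\le\xi,\,Y\le t]$ is zero for $t=\xi$ and positive for $t>\xi$. Consequently, the known function
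\[
F_Y(t)-H_0(t)=\PP[X\le Y\le t]
\]
vanishes for $t\le\xi$, and for $t>\xi$ it is at least $\PP[X\le\xi<Y\le t]>0$. This identifies $\xi$ as its last zero. Moreover $F_X(\xi)=H_1(\xi)$, since the difference is $\PP[Y<X\le\xi]=0$. Proposition~\ref{prop:point} now identifies $\theta$.

(ii) Consider two models with the same law of $(Z,\Delta)$, and hence the same copula, whose margins satisfy $F_X(t)<\tilde F_X(t)$. By continuity, there are $0<r<t<s$ with $F_X(s)\le\tilde F_X(r)$. The pair $(U,V):=(F_X(X),F_Y(Y))$ is distributed according to the common copula, so computing $\PP[Z>r]$ in both models gives
\[
\PP[U>F_X(r),\,V>F_Y(r)]=\PP[U>\tilde F_X(r),\,V>F_Y(r)].
\]
The larger event in the inclusion
\[
\{r<X\le s,\ X\le Y\}\subset\{F_X(r)<U\le\tilde F_X(r),\ V>F_Y(r)\}
\]
therefore has probability zero. Thus $H_1(r)=H_1(s)$, and $t\notin S$.

Conversely, let $t\notin S$, and choose $0<r<t<s$ with $H_1(r)=H_1(s)$. Almost surely, $X\in(r,s)$ then implies $Y<X$. Take an increasing bijection $g$ of $(0,\infty)$ with $g(x)>x$ on $(r,s)$ and $g(x)=x$ elsewhere. Replacing $X$ by $g(X)$ preserves the copula and, almost surely, the observations \eqref{eq:obs}. The new margin $F_X\circ g^{-1}$ is continuous and strictly increasing, and it differs from $F_X$ at $t$.

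Finally, under independence we have $H_1=\PP[\Delta=1]\,H$, where $\PP[\Delta=1]\ge H_1(\xi)=F_X(\xi)>0$. So $S=(0,\infty)$ if and only if $H$ is strictly increasing there.
\end{proof}

Theorem~\ref{theo:main} settles the identification problem in terms of the observed law. One may also want to decide it in advance, from the generator alone. We say that $\varphi_\theta$ has a \emph{long linear piece} if $\psi_\theta$ is affine on an interval $[a,b]\subset[0,1]$ with $b>2a$. Equivalently, $\varphi_\theta$ is affine on an interval $[p,q]$ with $\varphi_\theta(p)>2\varphi_\theta(q)$.

\begin{coro}\label{coro:generator}
Suppose that $F_Y$ is known, and let $(\theta,F_X)$ be the true model.
\begin{enumerate}
\item[(a)] If $\varphi_\theta$ is strictly convex, then the copula and $F_X$ are identifiable.
\item[(b)] The same holds if $\Delta$ and $Z$ are independent and $\varphi_\theta$ has no long linear piece.
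\end{enumerate}
\end{coro}

\begin{proof}
Drop the index $\theta$, and put $x_t:=\varphi(F_X(t))$ and $y_t:=\varphi(F_Y(t))$. For $0<r<s$ and $w>0$,
\begin{equation}\label{eq:strip}
\PP[r<X\le s,\,Y>w]=\psi(x_s)+\psi(x_r+y_w)-\psi(x_r)-\psi(x_s+y_w).
\end{equation}
The last two arguments lie strictly between the first two and have the same sum. As $\psi$ is convex on $[0,\infty)$, comparison with the chord shows that \eqref{eq:strip} vanishes only if $\psi$ is affine on $[x_s,x_r+y_w]$. This interval then lies in $[0,1]$, because $\psi(x_s)>0$ and $\psi=0$ on $[1,\infty)$.

(a) Here $\psi$ is not affine on any such interval. Hence $H_1(s)-H_1(r)\ge\PP[r<X\le s,\,Y>s]>0$, and $S=(0,\infty)$.

(b) Exchanging $X$ and $Y$ changes neither $H$ nor the copula, so in bounding $H(s)-H(r)$ we may assume $x_r\le y_r$. Then $x_r+y_r>2x_s$, and the absence of a long linear piece gives $H(s)-H(r)\ge\PP[r<X\le s,\,Y>r]>0$. Thus $H$ is strictly increasing.

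In both cases, Theorem~\ref{theo:main} applies.
\end{proof}

Part (b) is the theorem of \citet{SJV} with long linear pieces excluded. Example~\ref{ex:sharp} below shows that every one of these generators has to be excluded. We begin with a positive example.

\begin{example}[Two standard families]
The generators $1-u^\theta$ with $0<\theta<1$, which give nonstrict Clayton copulas, are strictly convex and satisfy \eqref{eq:order}. So do the generators $(1-u)^\theta$ with $\theta>1$ from family (4.2.2) of \citet{Nel}. In either family, the whole model is identifiable whatever the dependence between $\Delta$ and $Z$. In the Clayton case, for instance, $\theta$ is the unique solution of
\[
H_0(\xi)^\theta+H_1(\xi)^\theta=1,\qquad\text{where}\quad\xi=\max\{t\mid H_0(t)=F_Y(t)\}.
\]
\end{example}

\begin{example}[Countermonotone risks]
Family (4.2.2) also contains the parameter $\theta=1$, and it still satisfies \eqref{eq:order} when this value is included. For $\theta=1$ and $F_X=F_Y=F$, we can write $X=F^{-1}(U)$ and $Y=F^{-1}(1-U)$ with $U$ uniform on $(0,1)$. Then $Z=F^{-1}(U\wedge(1-U))$ and $\Delta=\mathbf{1}_{U\le1/2}$ are independent, so all the hypotheses of \citet[Theorem~3.1]{SJV} hold. However, if $m$ is the median of $F$, then $X>m$ implies $Y<X$. Replacing $X$ by $X+\max(X-m,0)$ changes $F_X$, but it does not change $F_Y$, the copula or the observations. \citet[Section~2.5]{JL} use the same copula for a counterexample in which both margins vary.
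\end{example}

\begin{example}[Long linear pieces]\label{ex:sharp}
More generally, let $\psi$ be affine on $[a,b]\subset[0,1]$ with $b>2a$, and take $F_X=F_Y$. The pair $(X,Y)$ is exchangeable, and $\PP[X=Y]=0$ by Lemma~\ref{lem:ties}. Hence $H_0=H_1=H/2$, which means that $\Delta$ and $Z$ are independent. But
\[
H(t)=2\psi(y_t)-\psi(2y_t)
\]
is constant on the interval of times where $a<y_t<b/2$. By Theorem~\ref{theo:main}, $F_X$ is not identifiable.

This can happen even if the copula has a density. Let $\psi(x)=1-4x/3$ on $[0,1/2]$ and $\psi(x)=4(1-x)^2/3$ on $[1/2,1]$. If $(U,V)$ follows the associated copula, then $(\varphi(U),\varphi(V))$ is uniform on $\{(x,y)\in(0,1)^2\mid 1/2<x+y<1\}$, so the copula is absolutely continuous. Its generator belongs to the family $\{\varphi^\theta\mid\theta\ge1\}$, which satisfies \eqref{eq:order}.
\end{example}

\section{Discussion}\label{sec:discussion}

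With a bounded generator, the two events cannot both occur by time $\xi$. Up to that time the lower bounds $H_1\le F_X$ and $H_0\le F_Y$ of \citet{Pet} are equalities, and knowing one margin reveals when they cease to be. This gives one point of the zero curve, and hence the copula. The remaining margin is then determined exactly where failures of the first kind can be observed.

By Corollary~\ref{coro:generator} and Example~\ref{ex:sharp}, the original statement of \citet{SJV} holds for a family $\Phi$ if and only if no member of $\Phi$ has a long linear piece. Those authors also asked for a weaker assumption than the independence of $\Delta$ and $Z$. For the copula no such assumption is needed, and for strictly convex generators none is needed for $F_X$ either.

The argument relies on the zero set, so it does not identify the parameter of a strict family. It also does not address the case of two unknown margins, or the estimation of $\xi$ from a sample.

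\appendix
\section{Appendix}

The following known fact is used only in Example~\ref{ex:sharp}. It follows from the radial representation of \citet{MN}, as noted by \citet{JL}. We include a direct proof.

\begin{lem}\label{lem:ties}
If $(U,V)$ is distributed according to an Archimedean copula with a bounded generator $\varphi$, then $\PP[U=V]=0$.
\end{lem}

\begin{proof}
Put $A:=\varphi(U)$ and $B:=\varphi(V)$. For $a,b\ge0$, the probability $\PP[A\ge a,\,B\ge b]=\psi(a+b)$ depends only on $a+b$. The law of $(A,B)$ therefore gives the same mass to a rectangle and to its translate by $(h,-h)$, provided both lie in $[0,\infty)^2$. The same follows for Borel sets. For $\varepsilon>0$, the half-line $\{(a,a)\mid a\ge\varepsilon\}$ has infinitely many disjoint translates of this kind, so it has mass zero. Since also $\PP[A=0]=\PP[U=1]=0$, we obtain $\PP[A=B]=0$.
\end{proof}

\end{document}
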